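# A 5/4-Hardness for Multi-Label Chromatic Correlation Clustering and Exact Thresholds at Low Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chromatic Correlation Clustering (CCC) partitions an edge-colored graph into clusters that resemble monochromatic cliques. Klodt et al. [KDD 2021] showed that `Pivot` is a 3-approximation without looking at the colors, and they introduced a model in which each edge has a list of acceptable colors. We ask what ignoring colors costs, and whether lists make the problem harder.

We prove that the multi-label model is NP-hard to approximate within $5/4-\varepsilon$. The best bound we know of before was $24/23$, inherited from the uncolored problem.

We then determine the exact approximation thresholds at low noise, meaning that the non-singleton clusters of an optimum are almost cliques with few outgoing edges, and the colors are arbitrary. As the noise tends to zero, the best ratio is $2$ for deterministic color-blind algorithms and $3/2$ for randomized ones. For polynomial-time algorithms that read the colors, it is $1$ with single labels and, unless P = NP, $5/4$ with lists. So in this regime lists are provably harder than single labels.

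Finally, for arbitrary noise, the number of errors saved over the all-singletons solution cannot be approximated within $n^{1-\varepsilon}$ unless NP ⊆ BPP, even with one color. This answers a question of Bullinger et al.

**Keywords:** correlation clustering, edge-labeled graphs, hardness of approximation

## 1 INTRODUCTION

Correlation Clustering (CC) [7] groups objects according to a yes-or-no similarity relation. In social, biological and bibliographic networks, similarities also have types. Bonchi et al. [8] modeled these types as edge colors and required each cluster to commit to one color. The resulting problem is Chromatic Correlation Clustering (CCC).

Klodt et al. [18] made two contributions that are our starting point. First, they proved that `Pivot` [1] remains a 3-approximation for CCC although it forms its clusters without reading a single color. Second, they observed that real edges often have several types, and proposed Single-Satisfy Multi-Chromatic Correlation Clustering (SSMCCC), where an edge accepts any color from a list. `Pivot` has ratio 3 there as well.

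One algorithm thus has the same guarantee with no colors, one color per edge, and many colors per edge. This leaves open whether the three problems really are equally hard, and how much an algorithm gives up by being color-blind. We answer both questions for instances with a pronounced cluster structure. These are the instances on which a multiplicative guarantee says the most, since the optimum can be far below the number of edges.

### 1.1 Problem Statement

An SSMCCC instance is a graph $G=(V,E)$ on $n$ vertices with a nonempty list $Col(uv)\subseteq L$ on each edge. A solution $Sol$ partitions $V$ into clusters and gives each cluster a color. Its *disagreements* are the non-edges inside clusters, the edges between clusters, and the edges inside a cluster whose list lacks the cluster's color. We write $d(Sol)$ for their number and $d^*$ for the optimum. CCC is the case where all lists have size one, and CC is the case $|L|=1$.

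An algorithm is *color-blind* if its partition depends only on $(V,E)$. Each cluster receives its best color afterwards.

Let $N[v]$ be the closed neighborhood of $v$, and put $\mathrm{err}(v,S)=|N[v]\,\triangle\, S|$. If $S$ is the cluster of $v$, then $v$ lies in at least $\mathrm{err}(v,S)$ disagreements. We often use

$$|\mathrm{err}(v,S)-\mathrm{err}(v,S')|\le |S\triangle S'|\le \mathrm{err}(v,S)+\mathrm{err}(v,S').$$

A solution is **$\delta$-clean** if every cluster $C$ with $|C|\ge2$ satisfies

$$\sum_{v\in C}\mathrm{err}(v,C)\le\delta|C|^2 .$$

This restricts neither the colors nor the singletons. Since it is an average, individual vertices may be entirely ambiguous. Let $d^*_\delta$ be the least cost of a $\delta$-clean solution. An instance is *$\delta$-clean* if $d^*_\delta=d^*$.

### 1.2 Our Results

Our first result is a lower bound for the multi-label model.

**Theorem 1.1.** *For every $\varepsilon>0$, SSMCCC is NP-hard to approximate within $5/4-\varepsilon$. This holds with a number of colors that depends only on $\varepsilon$, and on $\delta$-clean instances for every fixed $\delta>0$.*

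On clean instances this constant is exact, and we also find the exact constants for single labels and for color-blind algorithms.

**Theorem 1.2.** *For every row of Table 1 and every $\varepsilon\in(0,1)$, the following hold.*

1. *For some $\delta=\Omega(\varepsilon^3)$, a polynomial-time algorithm of the given kind has expected cost at most $(\rho+\varepsilon)\,d^*_\delta$ on every instance.*
2. *For every $\delta>0$, no algorithm of the given kind has ratio $\rho-\varepsilon$ on $\delta$-clean instances, under the listed assumption.*

| Algorithms | Problem | $\rho$ | Assumption for the lower bound |
|---|---|---|---|
| deterministic, color-blind | CCC or SSMCCC | $2$ | none |
| randomized, color-blind | CCC or SSMCCC | $3/2$ | none |
| deterministic, polynomial time | SSMCCC | $5/4$ | P ≠ NP |
| deterministic, polynomial time | CCC | $1$ | none (trivial) |

**Table 1:** Approximation thresholds at low noise.

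In contrast, `Pivot` keeps its ratio of 3 on clean instances. On the well-known example of a clique minus one edge, the optimum is 1 and `Pivot` pays $3-6/n$ in expectation.

The guarantees degrade gradually outside the clean regime. Given any solution, dissolve the clusters that violate $\delta$-cleanness into singletons. This adds at most $1/\delta$ times the number of disagreements that touch those clusters. So our algorithms are constant-factor approximations on all instances, with a constant depending on $\delta$. We do not determine the thresholds for unrestricted instances.

Our last result concerns the opposite regime. The all-singletons solution costs $|E|$, and we call $|E|-d(Sol)$ the *gain* of $Sol$. This is the quantity that the Greedy Expansion heuristic of [18] increases in each step. It matters in practice: comparing Tables 1 and 2 of [18] shows that the mean gain of `Pivot` is negative on six of the nine datasets.

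**Theorem 1.3.** *For every $\varepsilon>0$, unless NP ⊆ BPP, no polynomial-time algorithm distinguishes CC instances with optimal gain at least $n^{2-\varepsilon}$ from those with optimal gain at most $n^{1+\varepsilon}$.*

A maximum matching approximates the gain within $O(n)$, so the exponent is optimal.

### 1.3 Related Work

For CCC, Anava et al. [2] gave a 4-approximation. The ratio was then improved to 3 [18], 2.5 [25], 2.15 [14] and $18/11+\varepsilon$ [19]. Shihab et al. [24] study the effect of colors on LP integrality gaps. For SSMCCC we know of no published guarantee other than the 3 of [18].

For CC, the cluster LP of Cao et al. [10] led to the ratio $1.3865+\varepsilon$ [15], and Azizeddin and Kipouridis [5] recently went slightly below $4/3$. The best lower bound we know is $24/23-\varepsilon$, under randomized reductions [10], and we know of no better one for CCC or SSMCCC. Hardness $2-\varepsilon$ holds under the Unique Games Conjecture for variants with hard constraints [6, 11]. SSMCCC has no such constraints, as every pair costs at most one.

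Several of our tools are borrowed. Clean clusters go back to Bansal et al. [7], and finding them by comparing neighborhoods is standard [4, 13]. Lolck et al. [20] combine such clusters with `Pivot`, and García-Soriano and Schohn [15] linearize the cost around a low-cost cluster. The last row of Table 1 is close in spirit to these works. The clauses in Section 2 are the two-set partition systems of Lund and Yannakakis [21], and the rounding in Section 4 follows the Max-SAT rounding of Goemans and Williamson [16]. The new step is to identify low-noise SSMCCC with a constraint satisfaction problem whose variables are the cluster colors, with reductions in both directions that preserve the constant.

With one color, the gain is half the social welfare of a symmetric hedonic game with valuations $\pm1$. Bullinger et al. [9] proved $n^{1-\varepsilon}$-hardness for valuations in $\{-1,0,1\}$ and left the symmetric $\pm1$ case open, even for constant factors. Theorem 1.3 settles it under randomized reductions. The proof combines the Motzkin–Straus theorem [22] with a random blow-up, a device used for CC by Chawla et al. [12].

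## 2 5/4-HARDNESS FOR MULTIPLE LABELS

A large clique whose edges accept every color stays together in an optimum, but its color is free. It therefore acts as a variable. A vertex adjacent to two such cliques loses its edges to one of them, and it loses both sets of edges if neither color suits it. It therefore acts as a clause.

Consider variables over a finite domain $Q$, and $r\ge1$ clauses of the form

$$x_u\in T\ \text{ or }\ x_w\in T'\qquad(u\ne w,\ \ T,T'\subseteq Q).$$

Let $\mathrm{sat}$ be the maximum number of clauses that can be satisfied at once. For each variable $u$, create a clique $K_u$ on $M$ vertices whose edges have the list $Q$. For each clause, create a vertex joined to all of $K_u$ with list $T$ and to all of $K_w$ with list $T'$. An empty list is replaced by $\{0\}$, where $0\notin Q$. There are no other edges.

**Lemma 2.1.** *If $0<\delta\le1$ and $M\ge20r/\delta$, the instance is $\delta$-clean and*

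$$M(2r-\mathrm{sat})\le d^*\le M(2r-\mathrm{sat})+r^2 .$$

*Proof.* Call a solution *tidy* if each clique lies whole in a cluster of its own, together with some clause vertices and with a color from $Q$, and all other clause vertices are singletons.

The colors of a tidy solution define an assignment. Each clause vertex has at least $M$ disagreements with clique vertices, and at least $2M$ if its clause is violated. So tidy solutions cost at least $M(2r-\mathrm{sat})$. Conversely, take a best assignment and attach each satisfied clause to a clique that satisfies it. This proves the upper bound. Attaching no clause shows $d^*\le2rM\le M^2/10$.

It remains to find a tidy optimum. In an optimal solution, let $X_u$ be a cluster with the largest share of $K_u$, and put $j_u=|K_u\setminus X_u|$. Every vertex of $K_u$ is separated from at least $j_u$ others, so at least $j_uM/2$ edges of $K_u$ are cut. Hence $j_u\le4r\le M/5$. It follows that the clusters $X_u$ are distinct and that none has color $0$, since either event would cost more than $M^2/10$.

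Move all of $K_u$ into $X_u$ for every $u$, and dissolve the remaining clusters, which now contain only clause vertices. This removes at least $\frac M2\sum_uj_u$ disagreements inside the cliques. Every new disagreement joins a moved vertex to a clause vertex, so there are at most $r\sum_u j_u$ of them. The result is tidy and still optimal. Each of its non-singleton clusters satisfies $\sum_{v\in C}\mathrm{err}(v,C)\le2d^*\le4rM\le\delta|C|^2$. □

We use the hardness of Label Cover [3, 23]. For every $\gamma>0$ there is a finite set $Q$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_{uw}\colon Q\to Q$ on each edge $uw$, where $u$ is the left endpoint. The task is to distinguish whether some labeling satisfies $\pi_{uw}(x_u)=x_w$ on all edges, or every labeling does so on at most a $\gamma$-fraction of them.

*Proof of Theorem 1.1.* For each edge $uw$ and each $Z\subseteq Q$, create the clause

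$$x_u\in\pi_{uw}^{-1}(Z)\ \text{ or }\ x_w\in Q\setminus Z .$$

It is violated exactly when $Z$ contains $x_w$ but not $\pi_{uw}(x_u)$. This happens for no $Z$ if the edge is satisfied, and for exactly a quarter of the sets $Z$ otherwise. So $\mathrm{sat}=r$ in the first case of Label Cover, and $\mathrm{sat}\le(3+\gamma)r/4$ in the second.

Apply Lemma 2.1 with $M=\lceil 20r/\min\{\delta,\gamma,1\}\rceil$. The two cases give $d^*\le(1+\gamma)rM$ and $d^*\ge(5-\gamma)rM/4$, respectively. The ratio of these bounds tends to $5/4$ as $\gamma\to0$, and only $|Q|+1$ colors are used. □

Lemma 2.1 also applies to Max-2SAT, which has a constant NP-hard gap [17]. Hence two colors already rule out ratio $1+\varepsilon_0$ on $\delta$-clean multi-label instances, unless P = NP, for an absolute constant $\varepsilon_0>0$ and every $\delta$.

## 3 CORE REDUCTION

We now show that every instance, when compared with its clean solutions, behaves like those of Section 2. The reduction does not read the colors. Fix $0<\eta\le1/100$ and let $\delta=\eta^3$.

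A set $K$ with $|K|\ge2$ is a *core* if

- **(K1)** $\mathrm{err}(v,K)\le2\eta|K|$ for all $v\in K$;
- **(K2)** $\mathrm{err}(v,K)\ge\eta|K|/2$ for all $v\notin K$;
- **(K3)** $\sum_{v\in K}\mathrm{err}(v,K)\le3\eta^2|K|^2$.

In particular, at most $3\eta^2|K|^2$ edges leave a core.

> **Algorithm 1: Cores**
> **Data:** A graph $(V,E)$ and the parameter $\eta$.
> **Result:** A family $\mathcal K$ of disjoint cores.
> 1. $\mathcal K\leftarrow\emptyset$.
> 2. For each $p\in V$, let $K_p=\{v:|N[v]\triangle N[p]|\le\eta|N[p]|\}$. Add $K_p$ to $\mathcal K$ if it is a core and is disjoint from all members of $\mathcal K$.

From now on, "the cores" are the members of $\mathcal K$. Vertices outside them are *free*.

A *plan* chooses a color $c_K$ for each core. For each free vertex $v$ it chooses a target $t(v)$, which is a core or $\bot$. The associated solution attaches $v$ to its target, and leaves it alone if $t(v)=\bot$. A core $K$ is *eligible* for $v$ if $v$ has more than $|K|/2$ neighbors in $K$. A plan is *admissible* if all its targets are eligible or $\bot$.

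The *value* $D$ of a plan counts the disagreements of its solution, except that any two free vertices are treated as separated. To write it out, we use the following notation:

- $D_0$ is the number of edges that join two different cores or two free vertices.
- $w_K(c)$ is the number of pairs in $K$ that are non-edges or do not accept $c$.
- $b_v$ is the number of neighbors of $v$ in cores.
- $a_v(K,c)$ is the number of edges from $v$ to $K$ that accept $c$, minus the number of non-edges from $v$ to $K$.

Then

$$D=D_0+\sum_{K}w_K(c_K)+\sum_{v\text{ free}}\bigl(b_v-a_v(t(v),c_{t(v)})\bigr),\tag{1}$$

where the $a_v$-term is $0$ for the target $\bot$. Every summand is nonnegative.

Let $D^*$ be the minimum value of a plan. We fix an *optimal plan* that attaches $v$ only when its $a_v$-term is positive. This plan is admissible, because $a_v(K,c)>0$ implies that $K$ is eligible.

**Theorem 3.1.** *On every instance, $D^*\le(1+36\eta)\,d^*_\delta$. Moreover, the solution of an admissible plan of value $D$ costs at most $(1+18\eta)D$.*

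We first match clean clusters to cores.

**Lemma 3.2.** *For every non-singleton cluster $C$ of a $\delta$-clean solution, there is a core $K(C)\in\mathcal K$ with $|K(C)\triangle C|\le4\eta^2|C|$. Different clusters get different cores. Every $v\in C\setminus K(C)$ has $\mathrm{err}(v,C)\ge\eta|C|/3$.*

*Proof.* Let $s=|C|$, and choose $p\in C$ with $\mathrm{err}(p,C)\le\eta^3s$. By the triangle inequality,

$$\mathrm{err}(v,C)\le1.1\eta s\ \text{ for }v\in K_p,\qquad \mathrm{err}(v,C)\ge0.9\eta s\ \text{ for }v\notin K_p .$$

The second bound and cleanness give $|C\setminus K_p|\le1.2\eta^2s$. By the first bound, each vertex of $K_p\setminus C$ has at least $0.9s$ neighbors in $C$. At most $\eta^3s^2$ edges leave $C$, so $|K_p\setminus C|\le1.2\eta^3s$. Thus $|K_p\triangle C|\le2\eta^2s$.

Together with the two displayed bounds, this gives $|K_p|\ge2$, (K1) and (K2) for $K_p$. For (K3),

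$$\sum_{v\in K_p}\mathrm{err}(v,K_p)\le\eta^3s^2+1.2\eta^3s\cdot1.1\eta s+|K_p|\cdot2\eta^2s\le3\eta^2|K_p|^2 .$$

So $K_p$ is a core, and some $K\in\mathcal K$ shares a vertex with it. The triangle inequality at that vertex gives $|K\triangle C|\le2\eta|K|+1.1\eta s$. Hence $|K|\le1.04s$ and $|K\cap C|\ge0.96s$.

Now sum the inequality $|K\triangle C|\le\mathrm{err}(u,K)+\mathrm{err}(u,C)$ over $u\in K\cap C$:

$$0.96s\,|K\triangle C|\le3\eta^2|K|^2+\eta^3s^2 .$$

This yields $|K\triangle C|\le4\eta^2s$, and we set $K(C)=K$. Since $C$ contains more than half of $K$, no other cluster gets the same core. Finally, (K2) gives $\mathrm{err}(v,C)\ge\eta|K|/2-4\eta^2s\ge\eta s/3$ for $v\in C\setminus K$. □

*Proof of Theorem 3.1.* Let $Sol$ be a $\delta$-clean solution. Give each core $K(C)$ the color of $C$, and color the other cores arbitrarily. Free vertices of $C$ target $K(C)$, and free singletons target $\bot$. Call a vertex $u$ of a core $K$ *displaced* if it does not lie in a cluster $C$ with $K(C)=K$.

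We charge every pair that is counted by this plan but is not a disagreement of $Sol$.

1. *The pair is an edge.* Then it lies inside a cluster $C$ and accepts the color of $C$. The plan does not count it if one endpoint is in $K(C)$ and the other is in $K(C)$ or free. Two cases remain.
   - Both endpoints are in $C\setminus K(C)$. Charge $1/2$ to each.
   - One endpoint is in $K(C)$, and the other endpoint $u$ is in a different core. Then $u$ is displaced and the edge leaves its core. Charge $u$.
2. *The pair is a non-edge.* Then its endpoints are in different clusters of $Sol$.
   - If both are in one core, at least one is displaced. Charge that one.
   - Otherwise, one endpoint $u$ is in a core $K(C)$ and the other is a free vertex of $C$. Then $u$ is displaced. Charge $u$.

A vertex of $C\setminus K(C)$ receives at most $2\eta^2|C|$ in half-charges. By Lemma 3.2, this is at most $6\eta$ times the number of its disagreements in $Sol$.

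A displaced vertex $u\in K$ receives at most $\mathrm{err}(u,K)$ full charges, plus at most $|C\setminus K|$ if $K=K(C)$ for some $C$. This totals at most $3\eta|K|$. Let $X$ be the cluster of $u$ in $Sol$. If $X=\{u\}$, then $|K\triangle X|\ge|K|/2$. Otherwise $K(X)$ is disjoint from $K$, so

$$|K\triangle X|\ge|K|+|K(X)|-|K(X)\triangle X|\ge|K|.$$

In both cases $\mathrm{err}(u,X)\ge|K|/2-2\eta|K|\ge|K|/4$. So the full charges to $u$ are at most $12\eta$ times the number of its disagreements.

Every disagreement has two endpoints, so all charges sum to at most $36\eta\,d(Sol)$. This proves the first claim.

For the second claim, let $F_K$ be the set of vertices attached to $K$ by an admissible plan. Each of them has more than $|K|/2$ edges to $K$, so $|F_K|\le6\eta^2|K|$. In particular, $F_K\neq\emptyset$ implies $\eta|K|>16$.

For $v\in F_K$, the value $D$ counts all non-edges from $v$ to $K$ and all edges from $v$ to $V\setminus K$. By (K2), these are $\mathrm{err}(v,K)-1\ge\eta|K|/3$ pairs. Hence $D\ge\frac\eta6\sum_K|F_K||K|$. The only disagreements that $D$ misses are non-edges inside the sets $F_K$, and their number is at most

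$$\sum_K|F_K|^2/2\le3\eta^2\sum_K|F_K||K|\le18\eta D.\qquad\square$$

To prove part 1 of Theorem 1.2, it now suffices to find an admissible plan of expected value at most $(\rho+O(\eta))D^*$, and to choose $\eta$ as a small multiple of $\varepsilon$.

## 4 ALGORITHMS THAT READ THE COLORS

Once the cores are colored, each free vertex has an obvious best choice. It targets a core maximizing $a_v(K,c_K)$ if that maximum is positive, and $\bot$ otherwise. This plan is admissible. So only the colors need to be chosen.

**Theorem 4.1.** *For SSMCCC, an admissible plan of value at most $\frac54D^*$ can be found deterministically in polynomial time.*

*Proof.* We solve the following relaxation of (1), which has a variable $y_{v,K,c}$ whenever $a_v(K,c)>0$:

$$\min\ D_0+\sum_{K,c}w_K(c)\,x_{K,c}+\sum_{v\text{ free}}\Bigl(b_v-\sum_{K,c}a_v(K,c)\,y_{v,K,c}\Bigr)$$

$$\text{subject to}\quad\sum_cx_{K,c}=1,\qquad\sum_{K,c}y_{v,K,c}\le1,\qquad y_{v,K,c}\le x_{K,c},\qquad x,y\ge0.$$

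Its optimum is at most $D^*$. Color the cores independently, giving $K$ the color $c$ with probability $x_{K,c}$. This preserves the first two terms in expectation.

Fix a free vertex $v$. For each integer $\tau\ge0$, let $k_\tau$ be the number of cores in which $v$ has more than $\tau$ neighbors, and put

$$Y_{K,\tau}=\sum_{c:\,a_v(K,c)>\tau}y_{v,K,c},\qquad Y_\tau=\sum_KY_{K,\tau}\le1 .$$

At most $k_\tau$ of the numbers $Y_{K,\tau}$ are nonzero. Since $b_v=\sum_\tau k_\tau$, the term of $v$ in the relaxation equals $\sum_\tau(k_\tau-Y_\tau)$. Its expected term in the plan equals $\sum_\tau(k_\tau-P_\tau)$, where $P_\tau$ is the probability that $a_v(K,c_K)>\tau$ for some core $K$. By independence and the Bonferroni inequality,

$$P_\tau\ge1-\prod_K(1-Y_{K,\tau})\ge Y_\tau-Z_\tau,\qquad Z_\tau=\sum_{\{K,K'\}}Y_{K,\tau}Y_{K',\tau},$$

where the last sum is over pairs of distinct cores. If $k_\tau\le1$, then $Z_\tau=0$. If $k_\tau\ge2$, then

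$$Z_\tau\le\frac{k_\tau-1}{2k_\tau}\,Y_\tau^2\le\frac{k_\tau-1}{4}\le\frac{k_\tau-Y_\tau}{4}.$$

In both cases $k_\tau-P_\tau\le\frac54(k_\tau-Y_\tau)$. Summing over $\tau$ and $v$ bounds the expected value by $\frac54D^*$.

Each $P_\tau$ has an explicit product formula, also after some colors have been fixed. So the method of conditional expectations makes the algorithm deterministic. □

With single labels, the color of a core is essentially forced.

**Theorem 4.2.** *For CCC, giving each core its most frequent color yields an admissible plan of value at most $(1+24\eta^2)D^*$.*

*Proof.* Start from the optimal plan, and suppose it gives $K$ a color $c$ other than the chosen one. Each edge has only one color, so at most half of the pairs of $K$ accept $c$. Hence $w_K(c)\ge|K|^2/8$.

Switching to the most frequent color does not increase $w_K$. It increases the terms of the free vertices by at most the number of edges leaving $K$, which is at most $3\eta^2|K|^2\le24\eta^2w_K(c)$. We sum this over the cores. Letting the free vertices choose their best targets afterwards can only help. □

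Together with Theorems 1.1 and 3.1, this proves the last two rows of Table 1.

## 5 COLOR-BLIND ALGORITHMS

A color-blind algorithm can compute the cores, but it has to choose the targets without knowing the numbers $a_v(K,c)$.

Fix a free vertex $v$. For each eligible core, let $h$ be the number of non-neighbors of $v$ in it, and let $g>0$ be the number of neighbors minus $h$. Whatever the colors are, $-h\le a_v(K,c)\le g$. List the eligible cores so that $g_1\ge g_2\ge\cdots$. Append three copies of $\bot$ to the list, each with $g=h=0$. Note that $b_v\ge\sum_i(g_i+h_i)$.

> **Algorithm 2: Blind Attachment**
> **Data:** A graph $(V,E)$ and its cores $\mathcal K$.
> **Result:** A target for each free vertex $v$.
> 1. If $v$ has no eligible core, choose $\bot$.
> 2. *Deterministic version:* choose entry 1 of the list.
> 3. *Randomized version:* let $x=\min\{\frac12,\frac{g_2+h_1}{2g_1}\}$. Choose entry 2 with probability $x$ and entry 1 otherwise.

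**Theorem 5.1.** *Combine these targets with the colors of the optimal plan. The resulting plan is admissible. Its value is at most $2D^*$ for the deterministic version, and at most $\frac32D^*$ in expectation for the randomized version.*

The colors of the optimal plan appear only in the analysis, as in the proof for `Pivot` in [18]. Giving each final cluster its best color costs no more.

*Proof.* Admissibility is clear. The first two terms of (1) agree with the optimal plan, so it suffices to consider a free vertex $v$ that has an eligible core.

Suppose the optimal plan chooses entry $j$, where we represent $\bot$ by the last entry. Its term is $b_v-a$ for some $a\in[0,g_j]$. If the algorithm chooses entry $i$ with probability $q_i$, its expected term is at most $b_v-q_ja+\sum_{i\ne j}q_ih_i$. This is at most $\rho(b_v-a)$ provided that

$$(\rho-q_j)\,g_j+\sum_{i\ne j}q_ih_i\le(\rho-1)\,b_v.\tag{2}$$

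For the deterministic version, take $\rho=2$. If $j=1$, then (2) reads $g_1\le b_v$. If $j\ge2$, it reads $2g_j+h_1\le b_v$, which holds because $g_j\le g_1$.

For the randomized version, take $\rho=3/2$. We use $xh_2\le h_2/2$ and the lower bound on $b_v$, and distinguish three cases.

- **$j=1$.** It suffices that $xg_1\le(g_2+h_1)/2$. This holds by the choice of $x$.
- **$j=2$.** It suffices that $(1-x)g_2+(\frac12-x)h_1\le g_1/2$. For $x=\frac12$ this is $g_2\le g_1$. For $x<\frac12$ the left side is at most $(1-x)(g_2+h_1)=2x(1-x)g_1\le g_1/2$.
- **$j\ge3$.** It suffices that $g_j+(\frac12-x)h_1\le(g_1+g_2)/2$. This is clear for $x=\frac12$. For $x<\frac12$ we have $g_2+h_1<g_1$, so the left side is at most $g_2+h_1/2\le(g_1+g_2)/2$. □

Both constants are optimal, already with two colors and single labels.

**Theorem 5.2.** *Let $\delta>0$. On $\delta$-clean CCC instances with two colors, no deterministic color-blind algorithm has ratio below $2$, and no randomized one has ratio below $3/2$.*

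*Proof.* Take a red clique $A$ and a blue clique $B$, each on $N$ vertices, and a vertex $v$ adjacent to all of them. In the first instance all edges at $v$ are red, and in the second they are all blue. A color-blind algorithm cannot tell the two apart.

Fix a partition, and let $d_1,d_2$ be its optimally colored costs in the two instances. Suppose the cluster $X$ of $v$ contains $\alpha$ vertices of $A$ and $\beta$ vertices of $B$.

Consider the first instance. If $X$ is blue, all $N$ edges from $v$ to $B$ are disagreements. If $X$ is red, these edges and the edges inside $X\cap B$ contribute $N-\beta+\binom\beta2\ge N-1$ disagreements. In addition, $N-\alpha$ edges from $v$ to $A$ are cut, and $X$ contains $\alpha\beta$ non-edges. Therefore

$$d_1\ge2N-1\ \text{ if }\beta\ge1,\qquad d_1\ge2N-\alpha\ \text{ if }\beta=0 .$$

The symmetric bounds hold for $d_2$. So both costs are at least $N$, and one of them is at least $2N-1$.

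The partitions $\{A\cup\{v\},B\}$ and $\{A,B\cup\{v\}\}$ cost $N$ in the first and second instance, respectively. They are thus optimal, and they are $\delta$-clean for $N\ge1/\delta$. A deterministic algorithm pays at least $2N-1$ on one of the instances. A randomized one has $\mathrm E[d_1+d_2]\ge3N-1$. Letting $N\to\infty$ proves both claims. □

This completes the proof of Theorem 1.2.

## 6 HIGH NOISE

We now drop the cleanness condition and consider the gain. With one color, a cluster $X$ contributes $2e(X)-\binom{|X|}2$ to the gain, where $e(X)$ is the number of its edges.

We use the Motzkin–Straus theorem [22]: if a graph has adjacency matrix $A$ and clique number $\omega$, then $x^\top Ax\le(1-1/\omega)(\sum_ix_i)^2$ for every $x\ge0$.

*Proof of Theorem 1.3.* We reduce from deciding whether a graph $H$ on $N$ vertices has a clique of size $k$, where $3\le k\le N$. Replace each vertex by an independent set of $M=N^{\lceil5/\varepsilon\rceil}$ vertices, so that $n=NM$. Between the sets of two adjacent vertices, insert each edge independently with probability $p$, where $2p=\frac{2k-1}{2k-3}$.

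Let $X$ be a set of $t$ vertices, with $x_i$ of them in the $i$-th independent set. Its expected gain is $p\,x^\top Ax-\binom t2$. By Hoeffding's inequality, a deviation of $\lambda$ in a given direction has probability at most $\exp(-\lambda^2/t^2)$.

Suppose $H$ has a $k$-clique, and let $X$ be the union of its $k$ independent sets. Since $2p(1-\frac1k)=1+\frac1{k(2k-3)}$, the expected gain of $X$ is at least $M^2/4$. With probability $1-o(1)$, the gain is at least $M^2/8\ge n^{2-\varepsilon}$.

Suppose $H$ has no $k$-clique. Then

$$2p\Bigl(1-\frac1{k-1}\Bigr)=1-\frac1{(2k-3)(k-1)}\le1-\frac1{2k^2}.$$

So every set of size $t$ has expected gain at most $t/2-t^2/(4k^2)$. If $t\ge32k^4\ln n$, its gain exceeds $t/2$ with probability at most $\exp(-t^2/(16k^4))\le n^{-2t}$. By a union bound, with probability $1-o(1)$ this happens for no such set. Every smaller set has gain at most $t^2/2\le16k^4t\ln n$. Hence every partition has gain at most $16k^4n\ln n$, which is at most $n^{1+\varepsilon}$ for large $N$. □

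For color-blind algorithms the obstacle at high noise is unconditional, and it appears even when the optimal gain is a constant fraction of the edges.

**Theorem 6.1.** *For every randomized color-blind algorithm, there are arbitrarily large CCC instances with optimal gain at least $\frac38|E|$ on which its expected gain is $O(|E|^{3/4})$.*

*Proof.* Take the complete 5-partite graph with parts of even size $n/5$, so that $|E|=2n^2/5$. Split each part uniformly at random into a red and a blue half. An edge whose endpoints have the same color gets that color, and every other edge gets a color of its own. The red and the blue vertices form two clusters with total gain at least $2(n^2/10-n^2/40)=\frac38|E|$.

Now fix a set $X$ of $t$ vertices. It contains at least $t^2/10-t/2$ non-edges. Let its larger color class have $t/2+z$ vertices. The number of red vertices in $X$ has mean $t/2$ and variance at most $t/4$, so $\mathrm E[z]\le\sqrt t/2$. No color appears on more than

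$$1+\tfrac25(t/2+z)^2\le1+t^2/10+\tfrac35tz$$

edges of $X$. So the expected gain of $X$ under its best color is at most $2t^{3/2}$.

The algorithm's partition is independent of the coloring. Its expected gain is therefore at most $2n^{3/2}$, and the same bound holds for some fixed coloring. □

## 7 FURTHER WORK

The main open question is whether $5/4$ is the threshold of SSMCCC on all instances. A matching algorithm would also improve the best known ratio for CC [5]. On the other hand, any ratio below $5/4$ for CC or CCC would, by Theorem 1.1, separate that problem from SSMCCC without a cleanness assumption, unless P = NP. It would also be interesting to find the low-noise threshold for each fixed number of colors, and to derandomize the reduction in Theorem 1.3.

Our analysis needs $\delta\le10^{-6}$, and we have run no experiments. Whether cores and the linear program of Section 4 help on real multi-label data remains to be tested.
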